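# Competing with Stationary Policies in Drifting Markov Decision Processes: The Price of (Slow) Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study un-discounted reinforcement learning in communicating Markov decision processes (MDPs) whose transition kernels drift within a variation budget $B_p$, and ask how hard it is to match the best *stationary* policy. A drifting kernel can steer such a policy, unseen by the learner, about $\sqrt{B_pT}$ times in $T$ steps. We show that this quantity determines the regret. With arbitrary rewards, bandit feedback and an aperiodicity condition, we give an algorithm with regret $\tilde O(B_p^{1/6}T^{5/6})$, up to factors polynomial in the parameters of the MDP. We prove a matching lower bound on MDPs of diameter one and logarithmic size. When the rewards and the kernel share a budget $B$, the optimal rate is $B^{1/3}T^{2/3}$, so the best stationary policy is as hard to match as the dynamic oracle. We also show that sliding-window UCRL2 attains this last rate with no confidence widening.

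## 1 Introduction

A decision-maker (DM) controls a finite MDP for $T$ steps without resets. She sees only the reward and the next state produced by her own action. Cheung, Simchi-Levi and Zhu (2020), henceforth CSZ, let the mean rewards and the transition kernel drift within budgets $B_r$ and $B_p$. They assume that every kernel has bounded diameter, and compare the DM with an oracle that re-optimizes at each step.

In multi-armed bandits, the reward budget can be dropped by comparing with the best fixed arm, and the regret is then of order $\sqrt T$ (Auer et al. 2002). The counterpart of a fixed arm is a stationary policy run from the same initial state. Three features separate the two benchmarks.

- **Steering:** Proposition 3 of CSZ shows that drift can dictate where the DM stays, even when every kernel has diameter one. They use this to mislead her estimates. The same mechanism can carry a fixed policy to whichever state is about to pay well.
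- **No mixing:** A diameter bound says that *some* policy moves quickly. The benchmark policy may move slowly and remember small changes of the kernel for a long time.
- **Partial feedback:** The DM does not see the transitions that the benchmark policy would have made.

We therefore ask: *what does it cost to match the best stationary policy under drift, and can the reward budget be dropped?*

| Rewards | Kernel | Benchmark | Optimal regret |
|---|---|---|---|
| Budget $B$ | Budget $B$ | Dynamic oracle | $B^{1/3}T^{2/3}$ (Wei and Luo 2021; Mao et al. 2021) |
| Budget $B$ | Budget $B$ | Stationary policy | $B^{1/3}T^{2/3}$ (**Theorems 2, 3**) |
| Arbitrary | Fixed, known | Stationary policy | $T^{2/3}$ (Dekel et al. 2014; Dai et al. 2022) |
| Arbitrary | Budget $B_p$ | Stationary policy | $B_p^{1/6}T^{5/6}$ (**Theorems 1, 3**) |

*Table 1: Rates up to logarithms and factors polynomial in the parameters of the MDP.*

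### 1.1 Summary of Main Contributions

- We prove that the state distributions of any stationary policy under drift form a mixture of sequences with description length $\tilde O(\sqrt{B_pT})$. No mixing assumption is needed. This leads to the Hedging over Scripts (HOS) algorithm, whose regret is $\tilde O(B_p^{1/6}T^{5/6})$ for arbitrary rewards. To our knowledge, no sublinear bound was known in this setting.
- We prove a matching lower bound for all $T^{-1/2}\le B_p\le T$. For constant $B_p$, the best previous lower bound we know of is of order $T^{2/3}$. The same construction shows that, under a common budget, static regret is as large as dynamic regret.
- We prove that the algorithm of CSZ with its widening parameter set to *zero* has dynamic regret $\tilde O(B^{1/3}T^{2/3})$. This improves on their $\tilde O(B^{1/4}T^{3/4})$ bound with widening.

The lower bounds use $O(\log T)$ states and actions. The rates are thus optimal among guarantees that depend polynomially on the size of the MDP. Our question is statistical, and HOS is not computationally efficient.

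## 2 Problem Formulation

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1[\cdot]$ for an indicator, $\delta_s$ for a point mass, and $\oplus$ for addition modulo two. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithms. Informal statements suppress polynomial factors in the parameters of the MDP.

### 2.2 Learning Protocol

**Model primitives:** There are $S$ states and $X=SA$ state-action pairs $x=(s,a)$. The horizon is $T\ge2$, and the initial state is $s_1$. At time $t$ the DM takes a pair $x_t=(s_t,a_t)$. She receives a reward $R_t\in[0,1]$ with mean $r_t(x_t)$ and moves to $s_{t+1}\sim p_t(\cdot|x_t)$. The sequences $r$ and $p$ are unknown and fixed in advance.

**Drift:** Let $B_{p,t}=\max_x\|p_{t+1}(\cdot|x)-p_t(\cdot|x)\|_1$ and $B_{r,t}=\max_x|r_{t+1}(x)-r_t(x)|$. We always assume $\sum_tB_{p,t}\le B_p$, with $B_p$ known. We assume $\sum_tB_{r,t}\le B_r$ only where stated.

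**Regret:** Let $V(\pi)$ be the expected total reward of a stationary, possibly randomized, policy $\pi$ run from $s_1$ in the drifting MDP. The *static regret* is
$$\text{Sta-Reg}_T=\sup_\pi V(\pi)-\mathbb E\sum_{t=1}^Tr_t(x_t).$$
The *dynamic regret* $\text{Dyn-Reg}_T$ of CSZ replaces the supremum by $\sum_t\rho_t^*$, where $\rho_t^*$ is the optimal average reward of $(r_t,p_t)$.

Arbitrary rewards may oscillate with time, so the DM needs some control over *when* she reaches a state.

**Assumption 1.** There is a known integer $m\ge1$ with the following property. For every $t$ and all states $s,s'$, some policy in the stationary MDP with kernel $p_t$, started at $s$, is at $s'$ after exactly $m$ steps with probability at least $1/m$. This policy may depend on time and history.

**Remark 1.** Suppose that $p_t$ has diameter at most an integer $D\ge1$ and that some state $s^\circ$ has a sure self-loop, as in Chandrasekaran and Tewari (2023). Then $m=8D$ works. By Markov's inequality, one reaches $s^\circ$ within $2D$ steps with probability at least $1/2$. For some $j\le2D$, one travels from $s^\circ$ to $s'$ in exactly $j$ steps with probability at least $1/(4D)$. It suffices to wait at $s^\circ$ in between.

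A diameter bound alone is not enough, as we prove in Appendix A.

**Proposition 1.** *Let $T$ be a multiple of $10$. There is a known, fixed two-state kernel of diameter one on which every DM has $\text{Sta-Reg}_T\ge T/100$ for some reward sequence.*

## 3 Related Works

### 3.1 Dynamic Regret under Drift

Ortner et al. (2019) obtain the rate $B^{1/3}T^{2/3}$ using knowledge of the local variation. Wei and Luo (2021) obtain it when the diameter or the budget is known. Both enlarge the confidence regions of UCRL2 (Jaksch et al. 2010). Mao et al. (2021) give a matching lower bound. The upper bounds become vacuous for arbitrary rewards, and the lower bound does not apply to a stationary benchmark.

### 3.2 Static Regret with a Fixed Kernel

Even-Dar et al. (2009) treat uniformly mixing MDPs. Chandrasekaran and Tewari (2023) treat known communicating kernels with full information, and Dai et al. (2022) treat bandit feedback. Dekel et al. (2014) prove a $\tilde\Omega(T^{2/3})$ lower bound for bandits with switching costs. We use the rejection step of Chandrasekaran and Tewari in our algorithm, and the theorem of Dekel et al. in our lower bound.

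### 3.3 Static Regret with Changing Kernels

The bounds of Yu and Mannor (2009) grow linearly in $T$ at a fixed level of kernel uncertainty. Abbasi-Yadkori et al. (2013) assume uniform mixing and observed kernels. For episodic MDPs, Jin et al. (2023) obtain $\tilde O(\sqrt T+C)$, where $C$ is the cumulative distance to a single kernel. This distance can be linear in $T$ when $B_p=1$.

Feige et al. (2014) show that losing track of a comparator's state can force nearly linear regret. Abbasi-Yadkori et al. (2013) use parities, and Tian et al. (2021) use combination locks, to prove hardness for adversarial kernels. Those constructions make large changes to the dynamics at a high frequency. Ours uses a parity lock whose transitions all have small probability, so it can be redrawn many times within a small budget.

## 4 Hedging over Scripts

### 4.1 Design Challenge: A Policy Is Not a Single Expert

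To imitate a policy $\pi$ from time $t$ onward, the DM needs its state distribution $\mu_t^\pi$. This depends on all earlier kernels. She can estimate them only approximately, and without mixing the errors never decay. We therefore hedge over possible histories of $\mu^\pi_t$, and use estimated kernels only over short blocks.

A second difficulty is that ordinary importance weights divide by an estimated visit probability. When that probability is small, the division magnifies the error caused by drift. Our estimator avoids this.

### 4.2 Design Overview

Let $T^{-1/2}\le B_p\le T$ and $n=\lfloor(T/B_p)^{1/6}\rfloor$. Then
$$n^4\le T,\qquad B_p\le T/n^6.\tag{1}$$
We aim for regret $O(m^2X^2\log(XT)\,T/n)$. This is trivial unless $n\ge32m^2X$, so we assume that inequality. We also assume that $n^4$ divides $T$. Appending steps with zero reward and an unchanged kernel achieves this, preserves (1) and the regret, and at most doubles $T$.

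The algorithm uses three time scales. It re-estimates the kernel in each *window* of $n^4$ steps. Its experts describe the benchmark in *segments* of $n^3$ steps. It draws a new expert for each *block* of $n$ steps.

### 4.3 Policy Construction

#### 4.3.1 Scripts

Let $\Pi_0$ be the set of stationary policies whose probabilities are multiples of $1/(XT^2)$. Let $\mathcal G$ be the set of stochastic matrices obtained by normalizing the rows of an $S\times S$ matrix with entries in $\{0,\frac1{ST},\frac2{ST},\dots,1\}$ and no zero row.

A *script* $e$ consists of a policy in $\Pi_0$, a matrix $G_i\in\mathcal G$ for each segment $i$, and marks $z_2,\dots,z_T$. Each mark is a state or the blank symbol $\bot$. With $i(t)$ denoting the segment of $t$, the script defines distributions
$$\nu_1^e=\delta_{s_1},\qquad \nu^e_{t+1}=\begin{cases}\nu_t^eG_{i(t)}&\text{if }z_{t+1}=\bot,\\ \delta_{z_{t+1}}&\text{otherwise.}\end{cases}$$

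The prior $w_1$ draws all components independently. The policy and matrices are uniform. A mark is blank with probability $1-1/T$, and is a uniform state otherwise.

#### 4.3.2 Estimating the Kernel

Each window begins with an exploration phase in the style of Kearns and Singh (2002). Call a pair *complete* once it has been taken $N=n^3$ times in this phase. Its row $\hat p(\cdot|x)$ is the empirical distribution of those first $N$ transitions.

The phase consists of $8mXN$ attempts of $m+1$ steps each. An attempt maximizes the probability, computed from the complete rows, of taking a currently incomplete pair. Rows still incomplete at the end are set arbitrarily. The length of the phase is a multiple of $n$ and is at most $16m^2Xn^3\le n^4/2$.

#### 4.3.3 Following a Script

Let $\hat\rho(s,s')$ be the largest probability under $\hat p$ of moving from $s$ to $s'$ in exactly $m$ steps. To *follow* script $e$ in a block, repeat these steps until acceptance:

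1. At the current time $u$ and state $s$, draw a target $s'\sim\nu^e_{u+m}$.
2. Run an $m$-step policy that attains $\hat\rho(s,s')$.
3. If the resulting state is $s'$, accept with probability $\min\{1,1/(2m\hat\rho(s,s'))\}$.

After acceptance, run the script's policy until the block ends. If time $u+m$ lies outside the block, act arbitrarily for the remaining steps.

Given the state at the start of the block, let $\hat q_t^e(x)$ be the probability under $\hat p$ that this procedure takes $x$ at time $t$.

#### 4.3.4 One-Sided Importance Weights

Let $w$ be the current distribution over scripts, and define
$$F_t(e,x)=w\{f:\hat q_t^f(x)\ge\hat q_t^e(x)\}.$$
After following $f\sim w$, the DM assigns to every script $e$ the cost
$$\hat c_t(e)=(1-R_t)\,\frac{\hat q_t^e(x_t)}{\hat q_t^f(x_t)}\,\frac{\mathbf 1[\hat q_t^f(x_t)\ge\hat q_t^e(x_t)]}{F_t(e,x_t)+1/T},\tag{2}$$
where $0/0=0$. A script learns about $x$ only from scripts that visit $x$ at least as often. The ratio of estimated probabilities is thus at most one, while $F_t$ is an exact probability under the DM's own randomization.

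This estimator adapts the weights used for feedback graphs (Alon et al. 2015), with implicit exploration (Kocák et al. 2014). The prior over sparse marks follows the idea of tracking experts (Herbster and Warmuth 1998).

> **Algorithm 1: HOS**
>
> Initialize $w\leftarrow w_1$. In each window:
>
> 1. Run the exploration phase to obtain $\hat p$.
> 2. In each remaining block, draw $f\sim w$ and follow $f$. Then multiply each $w(e)$ by $\exp(-n^{-2}\sum_{t\in\text{block}}\hat c_t(e))$ and normalize.

### 4.4 Performance Analysis: Steering Has a Short Description

The first lemma limits how much the drift can steer a stationary policy. Note that $T/n^3$ is of order $\sqrt{B_pT}$.

**Lemma 1.** *For every $\pi\in\Pi_0$ there is a random script $e$ with policy $\pi$ such that*
$$\mathbb E\,\nu_t^e=\mu_t^\pi\quad\text{for all }t,\qquad \mathbb E\log\frac1{w_1(e)}=O\Big(X^2\log(XT)\frac T{n^3}\Big).$$

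Define the error $\Delta$ of a window as follows. If some $\hat\rho(s,s')$ is below $1/(2m)$, put $\Delta=1$. Otherwise, let $\Delta$ be the largest total variation distance between the law of a trajectory under $\hat p$ and its law under the true kernels. The maximum ranges over all intervals of at most $n$ steps in the window, all initial states and all history-dependent policies.

**Lemma 2.** *A window with kernel variation $v$ satisfies $\mathbb E\Delta\le10mX(1/n+nv)$.*

The next two lemmas hold conditionally on the history at the start of a block that follows the exploration phase. Write $c_t=1-r_t$, and let $q_t^\pi$ be the law of the benchmark's state-action pair at time $t$.

**Lemma 3.** *Draw the script of Lemma 1 independently of the DM's history. Then*
$$\mathbb E_e\sum_{t\in\text{block}}\langle\hat q_t^e,c_t\rangle\le\sum_{t\in\text{block}}\langle q_t^\pi,c_t\rangle+2m^2+n\Delta.$$

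**Lemma 4.** *For every time $t$ in the block and every script $e$,*
$$\mathbb E\hat c_t(e)\le\langle\hat q_t^e,c_t\rangle+X\Delta,\tag{3}$$
$$\mathbb Ec_t(x_t)\le\mathbb E\langle w,\hat c_t\rangle+(X+1)\Delta+X\log(1+T)/T,\tag{4}$$
$$\mathbb E\langle w,\hat c_t^2\rangle\le X\log(1+T).\tag{5}$$

**Theorem 1.** *Suppose that Assumption 1 holds and $T^{-1/2}\le B_p\le T$. For every reward sequence, HOS satisfies*
$$\text{Sta-Reg}_T=O\big(m^2S^2A^2\,B_p^{1/6}\,T^{5/6}\log(SAT)\big).$$

*Proof sketch.* Exploration, travel to the targets, model error and hedging each cost order $T/n$. The lemmas are proved in Appendices B–D, and Appendix E completes the proof. ∎

## 5 Budgeted Rewards: No Extra Optimism Is Needed

CSZ widen the confidence regions of sliding-window UCRL2 by a parameter $\eta$, because the unwidened regions may contain no kernel of small diameter. We observe that this failure requires variation greater than $1/D$ within one window. The resulting regret is then already covered by the usual drift term.

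**Theorem 2.** *Suppose that every $p_t$ has diameter at most $D$, where $D\ge1$, and that $B=B_r+B_p\ge1$. Run the SWUCRL2-CW algorithm of CSZ with $\eta=0$, window size $W\le T$ and confidence parameter $1/T$. Then*
$$\text{Dyn-Reg}_T=\tilde O\big((B_r+DB_p)W+DS\sqrt A\,T/\sqrt W\big).$$
*For $W=\min\{T,\lceil(S\sqrt A\,T/B)^{2/3}\rceil\}$, this gives*
$$\text{Dyn-Reg}_T=\tilde O\big(DS^{2/3}A^{1/3}B^{1/3}T^{2/3}\big).$$
*The static regret exceeds the dynamic regret by at most $O(D^{3/2}\sqrt{BT})$.*

The proof is in Appendix F. The rate was known for other algorithms. What is new is that the unwidened algorithm attains it.

## 6 The Perils of Steering

**Theorem 3.** *There are universal constants $c>0$ and $T_0$ such that the following holds for all $T\ge T_0$, all $T^{-1/2}\le B_p\le T$ and every DM.*

*(a) Some instance with $S,A=O(\log T)$, $m=D=1$ and kernel variation at most $B_p$ has*
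$$\text{Sta-Reg}_T\ge c\,B_p^{1/6}T^{5/6}/\log^{4/3}T.$$

*(b) For every $1\le B_r\le T$, some such instance has reward variation at most $B_r$ and*
$$\text{Sta-Reg}_T\ge c\min\big\{B_r^{1/3}T^{2/3},\ B_p^{1/4}T^{3/4}/\sqrt{\log T}\big\}.$$

Part (a) matches Theorem 1. Part (b) matches Theorem 2 whenever $\max\{1,B_p\}\le B_r\le B_p^{3/4}T^{1/4}$. In particular, when $B_r=1$, a total kernel variation of only $T^{-1/3}$ forces static regret $\tilde\Omega(T^{2/3})$.

Both parts follow from one reduction. A *game of length $L$* consists of a constant $r_0\in[0,1]$ and a joint distribution of a bit $y$ and means $u_t(b)\in[0,1]$, for $t\in[L]$ and $b\in\{0,1\}$. The player chooses to start at arm $0$, at arm $1$, or outside. In each step she does one of two things:

- She *pulls* the arm $b$ at which she stands, and observes a Bernoulli reward with mean $u_t(b)$.
- She *idles*, receives mean reward $r_0$, and moves to any position.

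The *gap* of the game is $\mathbb E\sum_tu_t(y)$ minus the largest expected reward of a player.

**Proposition 2.** *Let $k=\lceil2\log_2T\rceil$ and $4k\le L\le T/3$. Fix a game of length $L$ and gap $g$. For every DM there is an instance with $S=2k+2$, $A=S+22$ and $m=D=1$, whose kernel variation is at most $8kT/L^2$, and on which*
$$\text{Sta-Reg}_T\ge\lfloor T/(3L)\rfloor\,g-2.$$

*Proof.* **The instance.** The states are $(h,b)$ with $0\le h\le k$ and $b\in\{0,1\}$. Each state has $S$ *jump* actions, one leading surely to each state, so $m=D=1$. It also has $22$ *slow* actions.

Draw a secret $a^*=(a_0^*,\dots,a_{k-1}^*)$ uniformly from $[22]^k$. Divide time into $\lfloor T/(3L)\rfloor$ epochs, each with three phases of length $L$. Independently for each epoch, draw $(y,u)$ from the game. Then draw bits $\xi(h,a)$, for $h<k$ and $a\in[22]$, uniformly subject to
$$\xi(0,a_0^*)\oplus\dots\oplus\xi(k-1,a_{k-1}^*)=y.\tag{6}$$

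Attach to every time step an independent coin that fires with probability $\lambda=4k/L$. A slow action $a$ leaves the state unchanged, with two exceptions:

- In phase 1, it leads to $(0,0)$ when the coin fires.
- In phase 2, from $(h,b)$ with $h<k$, it leads to $(h+1,b\oplus\xi(h,a))$ when the coin fires.

In step $t$ of phase 3, the slow actions at $(k,b)$ have mean reward $u_t(b)$. Every other mean reward is $r_0$, and all rewards are Bernoulli. After the last epoch, the kernel stays fixed.

Each phase boundary changes a row of the kernel by at most $2\lambda$. The total kernel variation is therefore at most $6\lambda T/(3L)=8kT/L^2$.

**The benchmark.** Let $\pi^*$ take $a_h^*$ at $(h,b)$ for $h<k$, and a slow action at $(k,b)$. If some coin fires in phase 1 and at least $k$ coins fire in phase 2, then (6) places $\pi^*$ at $(k,y)$ throughout phase 3.

By the Chernoff bound, this fails with probability at most $e^{-4k}+e^{-9k/8}\le2T^{-2}$ per epoch. Thus $\pi^*$ earns $\mathbb E\sum_tu_t(y)$ in each third phase, up to a total error of at most one.

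**The DM.** Let $\mathbb P$ be the law just described. Let $\mathbb P_0$ be the law obtained by dropping (6), so that all bits $\xi$ are independent and uniform. Under $\mathbb P_0$, the history before a third phase is independent of that epoch's $(y,u)$. The DM is then a player of the game, and earns at most $\mathbb E\sum_tu_t(y)-g$ in that phase.

The DM sees a bit $\xi(h,a)$ only when she takes the corresponding slow action in phase 2 and the coin fires. Let $\mathcal E$ be the event that, in some epoch, she sees all $k$ bits appearing in (6).

Fix the secret, all pairs $(y,u)$, the coins, the reward noise and her random seed. Her history is then a path in a decision tree that queries the bits $\xi$. Any proper subset of the bits in (6) is uniform. Hence every path outside $\mathcal E$ has the same probability under both laws. Her expected total rewards under the two laws consequently differ by at most $T\,\mathbb P_0(\mathcal E)$.

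In one epoch she sees at most $Q\sim\mathrm{Bin}(L,\lambda)$ bits. These contain the full set of bits of at most $\binom Qk$ possible secrets. Under $\mathbb P_0$ the secret is independent of her history, so
$$\mathbb P_0(\mathcal E)\le T\,\frac{\mathbb E\binom Qk}{22^k}=T\,\frac{\binom Lk\lambda^k}{22^k}\le T\Big(\frac{4e}{22}\Big)^k\le T2^{-k}\le\frac1T.$$
The regret against $\pi^*$, averaged over instances, is therefore at least $\lfloor T/(3L)\rfloor g-2$. Some instance attains this average. ∎

*Proof of Theorem 3.* Put $L_p=\lceil4k\sqrt{T/B_p}\rceil$. Every $L\ge L_p$ satisfies $L\ge4k$ and $8kT/L^2\le B_p$. Both choices of $L$ below are at most $T/3$ for large $T$.

**(a)** We use the following result of Dekel et al. (2014). There is a constant $c_0>0$ such that, for all large $L$, some distribution over losses $\ell_t(b)\in[0,1]$ forces every player with bandit feedback to satisfy
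$$\mathbb E\Big[\sum_{t=1}^L\ell_t(b_t)+\#\text{switches}-\min_{b\in\{0,1\}}\sum_{t=1}^L\ell_t(b)\Big]\ge c_0\frac{L^{2/3}}{\log L}.$$

Take $r_0=0$ and $u_t=1-\ell_t/2$, and let $y$ be the best arm in hindsight. A player of our game defines a bandit player who repeats her previous arm during idle steps. Apart from at most two initial switches, each switch is preceded by its own idle step. An idle step earns at least $1/2$ less than either arm. Hence
$$g\ge \frac{c_0L^{2/3}}{2\log L}-1.$$
Proposition 2 with $L=L_p$ gives regret $\Omega(T/(L_p^{1/3}\log T))$, as claimed.

**(b)** Take $L=\max\{L_p,\lceil(T/B_r)^{2/3}\rceil\}$ and $\epsilon=1/(12\sqrt L)$. Let $r_0=1/2$, let $y$ be uniform, and put $u_t(y)=1/2+\epsilon$ and $u_t(1-y)=1/2-\epsilon$. The reward variation of the instance is at most $2\epsilon T/(3L)\le B_r$.

Each pull contributes at most $16\epsilon^2$ to the Kullback–Leibler divergence between the player's histories under $y=0$ and $y=1$. By Pinsker's inequality, their total variation distance is at most $\sqrt{8L\epsilon^2}<1/4$. Her expected reward per step is thus at most $1/2+\epsilon/4$, so $g\ge\sqrt L/16$. Proposition 2 gives regret $\Omega(T/\sqrt L)$. ∎

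## 7 Conclusion

Drift in the kernel does not require extra optimism for optimal dynamic regret. It does, however, make a stationary policy behave like a comparator that switches about $\sqrt{B_pT}$ times. With arbitrary rewards, this yields the rate $B_p^{1/6}T^{5/6}$.

We have not determined the rate for intermediate reward budgets, for $B_p<T^{-1/2}$, or for $S$ and $A$ held fixed as $T$ grows. Whether the rate of Theorem 1 is attainable in polynomial time also remains open.

## Appendix A: Proof of Proposition 1

The states are $0$ and $1$. Action $a$ changes the state surely, and action $b$ changes it with probability $1-1/T$. The parity $\phi_t=(s_t+t)\bmod2$ changes only when $b$ fails.

Consider two instances with zero rewards until the last $T/10$ steps. In those steps, the first instance pays $\mathbf 1[\phi_t=\phi_1]$ and the second pays $\mathbf 1[\phi_t\ne\phi_1]$.

Always taking $a$ earns $T/10$ in the first instance. Always taking $b$ earns at least $\frac12(1-e^{-1.8})\,T/10\ge0.41\,T/10$ in the second.

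The DM's parity at the start of the last $T/10$ steps has the same law in both instances. In each instance it subsequently changes with probability at most $1/10$. Her two expected rewards thus sum to at most $1.2\,T/10$. The two regrets sum to at least $0.021\,T$, so one of them is at least $T/100$. ∎

## Appendix B: Proof of Lemma 1

Let $P_t$ be the transition matrix of $\pi$ under $p_t$, and let $v_i$ be the kernel variation within segment $i$. The entrywise minimum of the matrices $P_t$ in that segment has row sums at least $1-v_i$. Round its entries down to multiples of $1/(ST)$. The row sums are then at least $1-\theta_i$, where $\theta_i=\min\{1,v_i+1/T\}$.

If $\theta_i<1$, normalize the rows to obtain $G_i\in\mathcal G$. Otherwise choose any $G_i\in\mathcal G$. In either case, $P_t\ge(1-\theta_i)G_i$ entrywise. For every $t$ in the segment, there is therefore a stochastic matrix $J_t$ with
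$$P_t=(1-\theta_i)G_i+\theta_iJ_t.$$

Generate the chain of $\pi$ by tossing independent coins. At time $t$, move by $J_t$ with probability $\theta_{i(t)}$ and record the new state as the mark $z_{t+1}$. Otherwise, move by $G_{i(t)}$ and leave the mark blank. This defines the random script $e$.

Given the coins before time $t$ and the marks up to time $t$, the state at time $t$ has law $\nu_t^e$. Thus $\mathbb E\nu_t^e=\mu_t^\pi$.

By (1), the expected number of non-blank marks is at most $n^3B_p+1\le T/n^3+1$. Since $(1-1/T)^{T-1}\ge1/e$,
$$\mathbb E\log\frac1{w_1(e)}\le X\log(XT^2+1)+\frac T{n^3}S^2\log(ST+1)+\Big(\frac T{n^3}+1\Big)\log(ST)+1.$$
The claim follows from $S\le X$ and $n^3\le T$. ∎

## Appendix C: Proof of Lemma 2

For two distributions, write $h^2(\alpha,\beta)=\sum_s(\sqrt{\alpha(s)}-\sqrt{\beta(s)})^2$. Under any policy, the laws of at most $n$ steps under two kernels $p,p'$ have total variation distance at most
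$$\min\Big\{\frac n2\max_x\|p(\cdot|x)-p'(\cdot|x)\|_1,\ \sqrt{n\max_xh^2(p(\cdot|x),p'(\cdot|x))}\Big\}.\tag{7}$$
The first bound follows by coupling, and also holds for time-varying kernels. For the second, backward induction shows that the Hellinger affinity $\mathsf a$ of the trajectory laws is at least $(1-\max_xh^2/2)^n$. Their total variation distance is at most $\sqrt{2(1-\mathsf a)}$.

**Accuracy.** Let $p^\circ$ be the first kernel of the window. Maximally couple each of the first $N$ observed transitions from each pair $x$ with a fresh draw from $p^\circ(\cdot|x)$. After the exploration phase, fill any remaining positions with further fresh draws. Each pair now has an auxiliary list of $N$ independent draws from $p^\circ(\cdot|x)$.

Let $\tilde p$ be the empirical kernel of these lists, and let $K$ count the disagreements in the couplings. Then $\mathbb EK\le XNv/2$, and each complete row of $\hat p$ is within $2K/N$ of $\tilde p$ in $\ell_1$. Bounding $h^2$ by the chi-squared divergence gives $\mathbb Eh^2(\tilde p(\cdot|x),p^\circ(\cdot|x))\le S/N$. Define
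$$Z=\sqrt{n\sum_xh^2(\tilde p(\cdot|x),p^\circ(\cdot|x))}+\frac{nK}N+nv.$$
As $N=n^3$, Jensen's inequality yields $\mathbb EZ\le X/n+2Xnv$.

Let $p'$ agree with $\hat p$ on any set of complete pairs and with $p^\circ$ elsewhere. By (7) and the triangle inequality, its trajectory laws over at most $n$ steps are within $Z$ of those under $p^\circ$. They are also within $Z$ of those under the true kernels.

**Completion.** Call an attempt successful if it takes an incomplete pair, or if no incomplete pair remains. Let $Y_i$ indicate the success of attempt $i$, and let $\kappa_i$ be its conditional probability given the past.

Under $p^\circ$, Assumption 1 supplies a policy that succeeds with probability at least $1/m$. The chosen policy is optimal for the kernel $p'$ built from the currently complete rows. Hence $\kappa_i\ge1/m-2Z$.

The process $\exp(\sum_i(\kappa_i/2-Y_i))$ is a supermartingale, because $1-\kappa(1-e^{-1})\le e^{-\kappa/2}$. Suppose that $Z\le1/(4m)$ and some pair remains incomplete. Then $\sum_i\kappa_i\ge4XN$ and $\sum_iY_i\le XN$, so the exponent is at least $XN$. By Markov's inequality, this event has probability at most $e^{-XN}\le1/n$.

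If $Z\le1/(4m)$ and all pairs are complete, then every $\hat\rho(s,s')$ is at least $1/m-Z\ge1/(2m)$, and $\Delta\le Z$. Therefore
$$\mathbb E\Delta\le\mathbb EZ+4m\,\mathbb EZ+1/n\le10mX(1/n+nv).\qquad∎$$

## Appendix D: Proofs of Lemmas 3 and 4

### D.1 Proof of Lemma 3

The claim is trivial if $\Delta=1$, so assume that every $\hat\rho(s,s')$ is at least $1/(2m)$.

Under $\hat p$, a trial starting at time $u$ is accepted at state $s'$ with probability exactly $\nu^e_{u+m}(s')/(2m)$, whatever its starting state. The acceptance time $U$ therefore has a law that does not depend on $e$. The expected number of steps of the block before $U$ is at most $2m^2$.

Given $e$ and $U=u$, the state at time $u$ has law $\nu_u^e$. Averaging over $e$ gives $\mu_u^\pi$ by Lemma 1. From then on, the procedure runs $\pi$ under $\hat p$, while the benchmark runs $\pi$ from the same distribution under the true kernels. Hence
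$$\mathbb E_e\langle\hat q_t^e,c_t\rangle\le\Pr[U>t]+\langle q_t^\pi,c_t\rangle+\Delta.$$
Summing over the block proves the lemma. ∎

### D.2 Proof of Lemma 4

Drop the index $t$. Let $q^f(x)$ be the true probability of taking $x$ at this time when following $f$. The laws $q^f$ and $\hat q^f$ are within $\Delta$ in total variation. By (2),
$$\mathbb E\hat c(e)=\sum_x\frac{c(x)}{F(e,x)+1/T}\sum_{f:\,\hat q^f(x)\ge\hat q^e(x)}w(f)\,\frac{\hat q^e(x)}{\hat q^f(x)}\,q^f(x).$$
In the inner sum the ratio is at most one, so $\hat q^e(x)q^f(x)/\hat q^f(x)$ is within $\Delta$ of $\hat q^e(x)$. The weights in that sum total $F(e,x)$. Thus
$$\Big|\mathbb E\hat c(e)-\sum_xc(x)\hat q^e(x)\frac{F(e,x)}{F(e,x)+1/T}\Big|\le X\Delta,\tag{8}$$
which implies (3).

For fixed $x$, list the scripts in decreasing order of $\hat q^e(x)$. Then $F(e,x)$ is at least the cumulative weight up to and including $e$. Consequently,
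$$\sum_e\frac{w(e)}{F(e,x)+1/T}\le\int_0^1\frac{du}{u+1/T}=\log(1+T).\tag{9}$$
Averaging (8) under $w$ and applying (9) gives
$$\sum_ew(e)\langle\hat q^e,c\rangle\le\mathbb E\langle w,\hat c\rangle+X\Delta+X\log(1+T)/T.$$
The DM's expected cost exceeds the left side by at most $\Delta$. This proves (4).

Finally, $\mathbb E\hat c(e)^2\le\sum_xF(e,x)/(F(e,x)+1/T)^2$. Averaging under $w$ and applying (9) proves (5). ∎

## Appendix E: Proof of Theorem 1

Any stationary policy can be rounded to a member of $\Pi_0$ with total variation error at most $T^{-2}$ at each state. By coupling, its value changes by at most one. It therefore suffices to compare with a fixed $\pi\in\Pi_0$.

Index the blocks outside the exploration phases by $j$. Let $w_j$ be the weights used in block $j$, and let $\hat C_j=\sum_{t\in\text{block }j}\hat c_t$. The standard inequality for exponential weights with nonnegative costs gives, for every script $e$ and on every sample path,
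$$\sum_j\langle w_j,\hat C_j\rangle\le\sum_j\hat C_j(e)+n^2\log\frac1{w_1(e)}+\frac1{2n^2}\sum_j\langle w_j,\hat C_j^2\rangle.$$

Average this over the script of Lemma 1 and take expectations. The prior term is $O(X^2\log(XT)\,T/n)$. Since $\hat C_j^2\le n\sum_{t\in\text{block }j}\hat c_t^2$, inequality (5) bounds the last term by $X\log(1+T)\,T/(2n)$.

Apply (4) to the left side. Apply (3) and Lemma 3 to the first term on the right. Charge one unit of regret to every exploration step. This gives
$$\text{Sta-Reg}_T\le O\Big(X^2\log(XT)\frac Tn\Big)+(16m^2X+2m^2)\frac Tn+(2X+2)\sum_{\text{windows}}n^4\,\mathbb E\Delta.$$
By Lemma 2 and (1),
$$\sum_{\text{windows}}n^4\,\mathbb E\Delta\le10mX\Big(\frac Tn+n^5B_p\Big)\le20mX\frac Tn.$$
The regret is thus $O(m^2X^2\log(XT)\,T/n)$. Since $T/n=O(B_p^{1/6}T^{5/6})$, the theorem follows. ∎

## Appendix F: Proof of Theorem 2

We begin with a perturbation bound of a standard type; see Boone (2025) for related estimates.

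**Lemma 5.** *If $p$ has diameter at most $D$ and $\max_x\|p'(\cdot|x)-p(\cdot|x)\|_1\le1/D$, then $p'$ has diameter at most $2D$.*

*Proof.* Fix a target state. Let $\psi(s)\in[0,D]$ be the optimal expected hitting time under $p$. Away from the target, an optimal policy decreases $\psi$ by one per step in expectation. Replacing $p$ by $p'$ changes this expectation by at most $\frac12\cdot\frac1D\cdot D=\frac12$. Optional stopping bounds the expected hitting time under $p'$ by $2D$. ∎

We next state the facts that we use from CSZ (Lemma 1, Proposition 2, and Appendices C and D there), specialized to $\eta=0$. Their algorithm runs in episodes. For a time $t$ in an episode starting at $\tau$, let
$$\mathsf{var}_{p,t}=\sum_{q=\max\{1,\tau-W\}}^{t-1}B_{p,q},$$
and define $\mathsf{var}_{r,t}$ likewise. Let $\mathsf{rad}_{r,t}$ and $\mathsf{rad}_{p,t}$ be that episode's confidence radii at $x_t$, and let $\tilde\gamma$ be its bias vector. The following hold on an event of probability $1-O(1/T)$.

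1. For each pair visited in the $W$ steps before $\tau$, the confidence region contains the average of the true rows at those visits. For an unvisited pair, it contains every distribution.
2. If the region contains a kernel of diameter at most $D'$, then $0\le\tilde\gamma\le2D'$ and
$$\begin{aligned}\rho_t^*-r_t(x_t)\le{}&\langle p_t(\cdot|x_t),\tilde\gamma\rangle-\tilde\gamma(s_t)+\tau^{-1/2}\\&+2(\mathsf{var}_{r,t}+\mathsf{rad}_{r,t})+4D'(\mathsf{var}_{p,t}+\mathsf{rad}_{p,t}).\end{aligned}$$
3. There are $\tilde O(SAT/W)$ episodes. Summed over all times, $\mathsf{var}_{r,t}$ is $O(B_rW)$, $\mathsf{var}_{p,t}$ is $O(B_pW)$, and the radii are $\tilde O(S\sqrt A\,T/\sqrt W)$. Also, $\tau^{-1/2}\le\mathsf{rad}_{r,t}$ by the definition of the radius.

Call an episode *calm* if $\mathsf{var}_{p,\tau}\le1/D$. In a calm episode, form a kernel from the average rows in fact 1, using $p_\tau$ at unvisited pairs. This kernel belongs to the confidence region, and each of its rows is within $1/D$ of the corresponding row of $p_\tau$. By Lemma 5, fact 2 applies with $D'=2D$.

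Sum the terms involving $\tilde\gamma$ over the calm episodes with $0\le\tilde\gamma\le4D$, a condition determined at the start of each episode. They telescope to at most $4D$ per episode, plus a martingale with increments bounded by $4D$. Azuma's inequality bounds the martingale by $\tilde O(D\sqrt T)$ with probability $1-1/T$.

In an episode that is not calm, every step satisfies
$$\rho_t^*-r_t(x_t)\le1\le D\,\mathsf{var}_{p,t}.$$
Summing over both kinds of episodes and using fact 3 gives
$$\text{Dyn-Reg}_T=\tilde O\Big((B_r+DB_p)W+\frac{DS\sqrt A\,T}{\sqrt W}+\frac{DSAT}W+D\sqrt T\Big).$$
The second term dominates the last two when $A\le W\le T$. When $W<A$, it already exceeds $T$. This proves the first bound.

Substituting the stated $W$ proves the second bound. If that choice is capped at $T$, the second bound exceeds $T$ and is trivial.

Finally, Proposition 1 of CSZ states that no policy earns more than
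$$\sum_t\rho_t^*+4(D+1)\sqrt{(B_r+2DB_p)T}$$
in expectation, provided that $T\ge B_r+2DB_p>0$. For smaller $T$ this inequality is trivial. The claim on static regret follows. ∎
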